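# On optimal rates of convergence of surrogate models for hierarchical computer experiments of Gevrey smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of a computer experiment $m$, and of a quantile of $m(X)$, from $n$ noiseless evaluations. Here $X$ is uniform on $[0,1]^d$, and $m$ satisfies a generalized hierarchical interaction model of order $d^*<d$ whose components obey Gevrey bounds of index $s\ge1$. The case $s=1$ corresponds to analytic components. For an i.i.d. design we show that empirical maximal deviation minimization achieves the error $\exp(-c\,n^{1/D})$, where $D=d^*+(s-1)d$. If the model admits two summands, a level of order $\log d$ and a Gevrey constant of at least 4, then this rate is optimal up to the value of $c$, both for the surrogate and for the quantile. So the hierarchical structure removes $d$ from the exponent exactly in the analytic case. Under the same conditions we determine the optimal rates for randomized sequential designs, up to a factor $(\log n)^2$ in the sample size. There $D$ is replaced by $\max\{sd^*,(s-1)d\}$ for the surrogate and, for functions with two partial derivatives in $[1/4,3/4]$, by $\max\{sd^*,(s-1)(d-1)\}$ for the quantile.

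*AMS classification:* Primary 62G05; secondary 62C20, 41A25.

*Key words and phrases:* Computer experiments, curse of dimensionality, Gevrey classes, minimax lower bounds, quantile estimates, sequential designs, surrogate models.

## 1 Introduction

In a computer experiment a technical system is represented by a program which evaluates a function $m:\mathbb R^d\to\mathbb R$, and uncertainty about the input is represented by a random vector $X$. Since each run is expensive, one builds a cheap surrogate $m_n$ from $n$ runs. Characteristics of the output, such as the quantile
$$q_\alpha(m)=\inf\{y:\mathbf P\{m(X)\le y\}\ge\alpha\},$$
are then computed from $m_n$.

For $p$ times differentiable $m$ the error of a surrogate cannot in general decrease faster than $n^{-p/d}$, even if the design is chosen adaptively (cf. Kohler and Krzyżak (2013) and Kohler (2014)). In regression with noise, such a dependence on $d$ can be avoided under the following assumption of Kohler and Krzyżak (2017); see also Bauer and Kohler (2019) and Schmidt-Hieber (2020).

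**Definition 1.** Fix $d^*\in\{1,\dots,d\}$ and $K\in\mathbb N$. A **generalized hierarchical interaction model** of order $d^*$ and level $0$ is a function $g(a_1^Tx,\dots,a_{d^*}^Tx)$ with $a_j\in\mathbb R^d$. A model of level $l+1$ is a function
$$\sum_{k=1}^K g_k(f_{1,k}(x),\dots,f_{d^*,k}(x)),$$
where the $f_{j,k}$ are models of level $l$. We call the functions $g,g_k:\mathbb R^{d^*}\to\mathbb R$ occurring at any level the **modules**. For fixed $l$, the set of all models with infinitely differentiable modules is denoted by $\mathcal M$.

Bauer, Heimrich, Kohler and Krzyżak (2016) studied these models without noise. They fitted neural networks by minimizing the maximal deviation on the sample. Their bound can be expressed by the Ky Fan metric
$$\rho(f,g)=\inf\{\delta>0:\mathbf P\{|f(X)-g(X)|>\delta\}\le\delta\}.$$
For bounded modules of smoothness $p\le1$, the outer ones being Lipschitz continuous, they obtained the rate $n^{-p/(p+d^*)}$ up to logarithmic factors, for $\rho(m_n,m)$ and for the quantile. This does not beat the order statistic, and in their Remark 3 they conjecture that their estimate is faster for smoother functions. Two of their three test functions are in fact analytic on the unit cube.

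We ask how much any method can gain from infinite smoothness, and whether the rate stays free of $d$. Infinite smoothness is measured on the Gevrey scale. Set $I=[0,1]^d$ and $|f|_p=\max_{|\beta|=p}\sup_{x\in I}|\partial^\beta f(x)|$.

**Definition 2.** Let $s\ge1$ and $C\ge1$.

**a)** $\mathcal G(s,C)$ consists of all $m\in\mathcal M$ with $|m|_p\le C^{p+1}(p!)^s$ for all $p\in\mathbb N_0$.

**b)** $\mathcal R(s,C)$ consists of all $m\in\mathcal M$ which have a representation such that, for $x\in I$, all arguments of all modules lie in $[-1,1]$, and every module satisfies
$$|\partial^\beta g|\le C^{|\beta|+1}(|\beta|!)^s\quad\text{on }[-2,2]^{d^*}\qquad(\beta\in\mathbb N_0^{d^*}).$$

Part a) restricts only $m$, whereas part b) restricts the modules. By Lemma 6 below, $\mathcal R(s,C)\subseteq\mathcal G(s,C')$ for some $C'$.

Let $X$ be uniform on $I$, and let $d^*<d$, $K\ge2$, $C\ge4$ and $l\ge2\lceil\log_2(d+1)\rceil+1$. We show that the number of runs needed for accuracy $\delta$ on $\mathcal R(s,C)$ is a power of $\log(1/\delta)$, with the following exponents.

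| design | surrogate | quantile |
|---|---|---|
| i.i.d. | $D=d^*+(s-1)d$ | $D=d^*+(s-1)d$ |
| randomized sequential | $D_1=\max\{sd^*,(s-1)d\}$ | $D_2=\max\{sd^*,(s-1)(d-1)\}$ |

The first row is sharp up to constant factors, and the second up to a factor of order $(\log\log(1/\delta))^2$. The entry $D_2$ refers to a subclass, defined in Section 3, on which $m(X)$ has a bounded density. For the surrogate, the upper bounds hold in the supremum norm and the lower bounds hold already for $\rho$.

A function of $d^*$ known coordinates has the exponent $sd^*$. Hence an i.i.d. design attains the $d^*$-variate exponent if and only if $s=1$, and a sequential surrogate attains it if and only if $s\le d/(d-d^*)$. For fixed $s>1$ all four exponents grow linearly in $d$, even if every module is univariate.

For analytic functions without structure, exponential rates whose exponent depends on $d$ are known (cf., e.g., Adcock et al. (2022)). The closest result under a structural assumption that we know of is due to Zaitseva, Malykhin and Ryutin (2021). They recover a single analytic ridge function on a ball from $O(\log^2(1/\delta))$ sequentially chosen points, for fixed $d$. Our bound for $s=d^*=1$ is $O(\log(1/\delta))$ i.i.d. points, at any fixed level. Their algorithm is also polynomial in $d$, while we study neither computation nor the dependence of constants on $d$. For composite functions of finite smoothness observed with noise, Juditsky, Lepski and Tsybakov (2009) showed that supremum norm rates can depend on the ambient dimension.

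Our proofs use several known ideas. Counting the Taylor coefficients of a superposition goes back to Hilbert's discussion of his thirteenth problem. Lemma 1 is a robust, weighted version of the linear algebra argument of Rónyai, Babai and Ganapathy (2001). It avoids the logarithmic factor which results from the usual bounds on the number of sign patterns. Taylor approximation is combined with the Remez inequality as in Yomdin (2014), and Gaussian priors are used against randomized methods as in Heinrich (1992).

We write $\|f\|_A=\sup_{x\in A}|f(x)|$, $\lambda$ for the Lebesgue measure and $x^{(j)}$ for the coordinates of $x$. Positive constants $c,c',c_1,\dots$ depend only on the fixed parameters $d,d^*,K,l,s,C,\alpha$ and on $\kappa$ below. Unnumbered constants may change from line to line. All designs and estimates are assumed to be measurable.

Section 2 contains the upper bounds for i.i.d. designs, Section 3 the matching lower bounds and Section 4 the results on sequential designs. The theorems are proved in Section 5.

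## 2 Empirical maximal deviation minimization

### 2.1 Definition of the estimate

In this section $X,X_1,X_2,\dots$ are independent and identically distributed on $I$, with a density bounded from below on $I$ by some $\kappa>0$. We apply the principle of Bauer et al. (2016) to the class $\mathcal G(s,C)$ and choose
$$m_n\in\arg\min_{f\in\mathcal G(s,C)}\ \max_{i\le n}|f(X_i)-m(X_i)|.\tag{1}$$
For $m\in\mathcal G(s,C)$ the minimum is zero. Our results hold for every minimizer.

### 2.2 A general error bound

**Theorem 1.** *There is a constant $c_1$ with the following property. If $p,M,n\in\mathbb N$ satisfy $n\ge c_1p^{d^*}M^d$, then outside of an event of probability at most $67M^d\exp(-\kappa n/(64M^d))$ all $f,g\in\mathcal M$ satisfy*
$$\|f-g\|_I\le(257d)^p\left(\max_{i\le n}|f(X_i)-g(X_i)|+\Big(\frac dM\Big)^p\frac{|f-g|_p}{p!}\right).$$

Fitting general polynomials of degree $p-1$ on $M^d$ cubes requires of order $p^d$ points per cube. The hierarchical structure lowers this number to $p^{d^*}$, without any bound on the modules. It does not lower the number of cubes, and Section 3 shows that this cannot be avoided.

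### 2.3 Rates for the surrogate and for the quantile

Let $\hat q_n$ be the empirical $\alpha$-quantile of $m_n(X_{n+1}),\dots,m_n(X_{n+N_n})$, where $\alpha\in(0,1)$ and $N_n\to\infty$.

**Corollary 1.** *Let $D=d^*+(s-1)d$. With probability tending to one, the estimate (1) satisfies*
$$|q_\alpha(m_n)-q_\alpha(m)|\le\|m_n-m\|_I\le\exp(-c_2n^{1/D})$$
*simultaneously for all $m\in\mathcal G(s,C)$. If $m(X)$ has a continuous density which is positive at $q_\alpha(m)$, then*
$$|\hat q_n-q_\alpha(m)|=O_{\mathbf P}\big(\exp(-c_2n^{1/D})+N_n^{-1/2}\big).$$

**Proof.** Set $M=\lceil514\,e\,d^2C^2p^{s-1}\rceil$, and let $p$ be the largest integer with $c_1p^{d^*}M^d\le n$. For large $n$ we have $p\ge cn^{1/D}$, and the exceptional probability in Theorem 1 tends to zero. Since $|m_n-m|_p/p!\le2C^{p+1}p^{(s-1)p}$, the theorem gives
$$\|m_n-m\|_I\le2C(2eC)^{-p}\le e^{-p}.$$
Replacing $m$ by $m_n$ moves true and empirical quantiles by at most $\|m_n-m\|_I$. Under the density assumption, the empirical quantile of $m(X)$ has error $O_{\mathbf P}(N_n^{-1/2})$. □

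**Remark 1.** Neural networks can be used as well. With $p$ as above, let $\mathcal F_n$ consist of all $f\in\mathcal M$ with $|f|_p\le2C^{p+1}(p!)^s$ whose modules are logistic networks of arbitrary size. Such networks are dense in $C^p$ on compact sets (Hornik (1991), Theorem 3). So some $f\in\mathcal F_n$ has empirical maximal deviation at most $(257de)^{-p}$, and Theorem 1 bounds the error of every such $f$ by $3e^{-p}$. We make no claim about networks without the derivative constraint.

**Remark 2.** The first two test functions of Bauer et al. (2016), restricted to $I$, belong to $\mathcal G(1,C)$ with $d^*=1$ and suitable $K,l,C$, since products are differences of squares. For them Corollary 1 gives the rate $e^{-cn}$.

## 3 Lower bounds

A *sequential design* chooses each point $x_i\in I$, $i\le n$, as a function of the earlier values $m(x_1),\dots,m(x_{i-1})$ and of an auxiliary random element. It is *non-sequential* if it does not use the earlier values, and *deterministic* if it does not use the random element. An estimate is any function of the data and the random element. In particular, it may use arbitrarily many further copies of $X$.

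In this section and the next we assume:

**(A)** $X$ is uniform on $I$, $\alpha\in(0,1)$, $d^*<d$, $K\ge2$, $l\ge2\lceil\log_2(d+1)\rceil+1$, $s\ge1$ and $C\ge4$.

Let $\mathcal R_0$ be the set of all $m\in\mathcal R(s,C)$ whose partial derivatives with respect to $x^{(1)}$ and $x^{(d)}$ lie in $[1/4,3/4]$ on $I$. By Lemma 3 these functions satisfy the density assumption of Corollary 1.

**Theorem 2.** *Assume (A). There is a constant $c_3$ such that the following holds for all large $n$.*

**a)** *For every design which is non-sequential or deterministic, and every estimate $m_n$,*
$$\sup_{m\in\mathcal R_0}\mathbf P\{\rho(m_n,m)>\exp(-c_3n^{1/D})\}\ge\tfrac13.$$

**b)** *For the i.i.d. design $X_1,\dots,X_n$ and every estimate $\hat q_n$,*
$$\sup_{m\in\mathcal R_0}\mathbf P\{|\hat q_n-q_\alpha(m)|>\exp(-c_3n^{1/D})\}\ge\tfrac13.$$

**Remark 3.** Linear surrogates are strictly slower than (1). Consider a non-sequential design and $m_n=\sum_im(x_i)w_i$, where the functions $w_i$ do not depend on the observed values. Interpolation with a fixed radial basis function is an example. For $k=\lceil(2n)^{1/d}\rceil$ and $A=\exp(-s(2\pi dk)^{1/s})$, the ridge functions $A\cos(2\pi j^Tx)$, $j\in\{1,\dots,k\}^d$, lie in $\mathcal R(s,C)$ by (4) below. They are orthogonal in $L_2(I)$, so their average squared distance from any $n$-dimensional space is at least $A^2/4$. The worst case mean squared $L_2$ error is therefore at least $\exp(-cn^{1/(sd)})$, and $sd>D$.

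## 4 Sequential designs

By Theorem 2 a), neither randomization nor sequential choice alone improves the exponent $D$ for the surrogate. For $s>1$ their combination does.

**Theorem 3.** *Assume (A), and set $D_1=\max\{sd^*,(s-1)d\}$ and $D_2=\max\{sd^*,(s-1)(d-1)\}$.*

**a)** *For all large $n$, every sequential design and all estimates $m_n$ and $\hat q_n$,*
$$\sup_{m\in\mathcal R_0}\mathbf P\{\rho(m_n,m)>\exp(-c_4n^{1/D_1})\}\ge\tfrac13,$$
$$\sup_{m\in\mathcal R_0}\mathbf P\{|\hat q_n-q_\alpha(m)|>\exp(-c_4n^{1/D_2})\}\ge\tfrac13.$$

**b)** *Set $\tilde n=n/(\log n)^2$. For each of the following two statements there are a sequential design with at most $n$ points and an estimate for which it holds:*
$$\sup_{m\in\mathcal R(s,C)}\mathbf P\{\|m_n-m\|_I>\exp(-c_5\tilde n^{1/D_1})\}\to0,$$
$$\sup_{m\in\mathcal R_0}\mathbf P\{|\hat q_n-q_\alpha(m)|>\exp(-c_5\tilde n^{1/D_2})\}\to0.$$

The design in part b) fits one model to many cubes at once and checks the fit on each cube with a few random points. It then repeats this on the cubes which failed the check.

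## 5 Proofs

### 5.1 Proof of Theorem 1

We use the inequality of Brudnyi and Ganzburg (1973). For a convex body $Q\subset\mathbb R^d$, a measurable $E\subseteq Q$ with $\lambda(E)>0$ and a real polynomial $P$ of degree at most $r$, it states that
$$\|P\|_Q\le\big(4d\,\lambda(Q)/\lambda(E)\big)^r\,\|P\|_E.\tag{2}$$

If variables $\theta_j$ carry weights $w_j>0$, the weight of a monomial $\prod_j\theta_j^{\nu_j}$ is $\sum_j\nu_jw_j$. The weighted degree of a polynomial is the largest weight of its monomials.

**Lemma 1.** *Let $P(\theta,x)$ be a real polynomial in $\theta\in\mathbb R^W$ and $x\in\mathbb R^d$, of weighted degree at most $\Lambda>0$ in $\theta$. Let $Z_1,\dots,Z_k$ be independent with distribution $\mu$. Outside of an event of probability at most*
$$66\,e^{-k/16}\prod_{j=1}^W\big(1-e^{-w_j/(32\Lambda)}\big)^{-1},$$
*every $\theta$ satisfies*
$$\mu\Big\{x:|P(\theta,x)|\le256\max_{i\le k}|P(\theta,Z_i)|\Big\}\ge\frac1{16}.$$

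**Proof.** *Step 1: Symmetrization.* If the conclusion fails, there are $\theta$ and $\eta>0$ with
$$\max_i|P(\theta,Z_i)|<\eta\quad\text{and}\quad\mu\{|P(\theta,\cdot)|\le256\eta\}<1/16.$$
Call this event $E$. Let $Z_1',\dots,Z_k'$ be an independent copy of the sample. Let $E'$ be the event that, for some $(\theta,\eta)$, we have $|P(\theta,Z_i)|<\eta$ for all $i$ and $|P(\theta,Z_i')|>256\eta$ for all but at most $k/8$ indices. Both events correspond to open sets of samples. Markov's inequality, applied conditionally on the first sample, gives $\mathbf P(E)\le2\mathbf P(E')$.

Fix points $z_{i,0},z_{i,1}$, $i\le k$. Call $\sigma\in\{0,1\}^k$ *bad* if $E'$ holds for $Z_i=z_{i,\sigma_i}$ and $Z_i'=z_{i,1-\sigma_i}$, and let $(\theta_\sigma,\eta_\sigma)$ be a corresponding pair. By exchangeability, any bound on the proportion of bad $\sigma$ which is uniform in the points is a bound on $\mathbf P(E')$.

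Let $S$ be a maximal set of bad vectors with pairwise Hamming distances greater than $k/4$. By Hoeffding's inequality a Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ elements. So the proportion of bad vectors is at most $|S|e^{-k/8}$.

*Step 2: Linear independence.* For $\tau\in S$ set
$$R_\tau(\theta,\eta)=\prod_{i=1}^k\big(P(\theta,z_{i,1-\tau_i})^2+\eta^2\big).$$
For distinct $\sigma,\tau\in S$,
$$\frac{R_\tau(\theta_\sigma,\eta_\sigma)}{R_\sigma(\theta_\sigma,\eta_\sigma)}=\prod_{i:\sigma_i\ne\tau_i}\frac{P(\theta_\sigma,z_{i,\sigma_i})^2+\eta_\sigma^2}{P(\theta_\sigma,z_{i,1-\sigma_i})^2+\eta_\sigma^2}\le2^k\cdot2^{-16k/8}=2^{-k},$$
because every factor is at most $2$ and more than $k/8$ factors are at most $2\cdot2^{-16}$. Since $|S|\le2^k$, the matrix $(R_\tau(\theta_\sigma,\eta_\sigma))_{\sigma,\tau\in S}$ is strictly diagonally dominant. Hence the polynomials $R_\tau$ are linearly independent.

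*Step 3: Counting monomials.* Give $\eta$ the weight $\Lambda$. Each $R_\tau$ has weighted degree at most $2k\Lambda$, so $|S|$ is at most the number of monomials of weight at most $2k\Lambda$. Summing $e^{t(2k\Lambda-\text{weight})}$ over all monomials, with $t=1/(32\Lambda)$, gives
$$|S|\le e^{k/16}(1-e^{-1/32})^{-1}\prod_j(1-e^{-tw_j})^{-1}.$$
Since $(1-e^{-1/32})^{-1}\le33$, the assertion follows. □

**Lemma 2.** *Let $p\in\mathbb N$ and $\Lambda=(l+2)p$. There are weights $w_j$ and a polynomial $P(\theta,y)$ of weighted degree at most $\Lambda$ in $\theta$ with the following properties. For all $f,g\in\mathcal M$ and $x_0\in I$, the Taylor polynomial of degree $p-1$ of $f-g$ at $x_0$ equals $P(\theta,x-x_0)$ for some $\theta$. Moreover,*
$$\prod_j\big(1-e^{-w_j/(32\Lambda)}\big)^{-1}\le\exp(c_6p^{d^*}).$$

**Proof.** As parameters of $f$ take the entries of the vectors $a_j$, with weight 1. Take also, for every module and every $\beta$ with $1\le|\beta|<p$, its Taylor coefficient $\theta_\beta$ at the point which the module receives for the input $x_0$, with weight $|\beta|$. Up to order $p-1$, the expansion of $f(x_0+y)-f(x_0)$ arises by substituting and adding the corresponding series, none of which has a constant term. Its coefficients are therefore polynomials in the parameters, and these polynomials do not depend on $f$ or $x_0$.

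Say that a series $\sum_{\gamma\ne0}c_\gamma(\theta)y^\gamma$ has *slope* $r$ if each $c_\gamma$ has weighted degree at most $r|\gamma|$. The forms $a_j^Ty$ have slope 1, and sums and products preserve slope $r$. If $u_1,\dots,u_{d^*}$ have slope $r$, then $\sum_{\beta\ne0}\theta_\beta u^\beta$ has slope $r+1$, because $u^\beta$ contains only powers $y^\gamma$ with $|\gamma|\ge|\beta|$. So a model of level $l$ has slope $l+2$.

We obtain $P$ by subtracting two such truncated expansions with separate parameters, and adding one parameter of weight 1 for the constant term.

At most $cw^{d^*-1}$ parameters have weight $w$. Furthermore, $\sum_{w\ge1}w^{d^*-1}e^{-vw}\le(d^*-1)!\,(2/v)^{d^*}$ for all $v>0$. With $t=1/(32\Lambda)$ it follows that
$$-\sum_j\log(1-e^{-tw_j})\le c\sum_{r\ge1}\frac1r\sum_{w\ge1}w^{d^*-1}e^{-rtw}\le c't^{-d^*}\sum_{r\ge1}r^{-d^*-1}\le c_6p^{d^*}.\qquad\square$$

**Proof of Theorem 1.** Divide $I$ into $M^d$ congruent cubes. Let $f_X$ be the density of $X$, and mark each $X_i$ independently with probability $\kappa/f_X(X_i)$. The number of marked points in a cube $Q$ is binomial with mean $\kappa n/M^d$. Given this number, these points are independent and uniform on $Q$. By Chernoff's bound there are at least $k=\lceil\kappa n/(2M^d)\rceil$ of them, except with probability at most $\exp(-\kappa n/(8M^d))$.

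Apply Lemma 1 to the first $k$ of these points and to the polynomial of Lemma 2, with $x_0$ the center of $Q$. If $c_1$ is large enough, the exceptional probability is at most $66\exp(-k/16+c_6p^{d^*})\le66e^{-k/32}$. A union bound over the cubes gives the probability stated in the theorem.

Outside of these events let $h=f-g$, $\Delta=\max_i|h(X_i)|$ and $r=(d/M)^p|h|_p/p!$. Let $T$ be the Taylor polynomial of degree $p-1$ of $h$ at the center of $Q$. Then $\|h-T\|_Q\le r$, so $|T|\le\Delta+r$ at the marked points in $Q$. By Lemma 1, $|T|\le256(\Delta+r)$ on a subset of $Q$ of relative measure at least $1/16$. Now (2) yields
$$\|h\|_Q\le256(64d)^{p-1}(\Delta+r)+r\le(257d)^p(\Delta+r).\qquad\square$$

### 5.2 Proof of Theorem 2

**Lemma 3.** *For $m\in\mathcal R_0$, the variable $m(X)$ has a continuous density on $\mathbb R$ which is bounded by $4$ and positive at $q_\alpha(m)$.*

**Proof.** Write $x=(x',x^{(d)})$. Given $x'$, the conditional density of $m(X)$ is continuous with values in $[4/3,4]$ on the interval $(m(x',0),m(x',1))$, and zero outside it. A fixed $y$ is an endpoint of this interval only for a null set of $x'$, since $m$ is strictly increasing in $x^{(1)}$. Dominated convergence gives continuity of the density.

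The quantile $q=q_\alpha(m)$ lies in the interior of $m(I)$. So the relatively open sets $\{x':m(x',0)<q\}$ and $\{x':m(x',1)>q\}$ are nonempty. They cover the connected set $[0,1]^{d-1}$ and hence intersect, which gives positivity. □

We now construct the hard functions. Let $k,M\in\mathbb N$, and let $z$ be such that the cube $Q=\{x:\|x-z\|_\infty<1/(2M)\}$ is contained in $I$.

*The window.* Let $s>1$ and $\gamma=1/(s-1)$. Set $\psi_1(t)=\exp(-t^{-\gamma})$ for $t>0$ and $\psi_1(t)=0$ otherwise. For a small $\vartheta=\vartheta(s)$ we have $\operatorname{Re}\zeta^{-\gamma}\ge t^{-\gamma}/2$ on the circle $|\zeta-t|=\vartheta t$. Cauchy's estimate gives
$$|\psi_1^{(r)}(t)|\le r!\,(\vartheta t)^{-r}e^{-t^{-\gamma}/2}\le r!\,\vartheta^{-r}\Big(\frac{2r}{e\gamma}\Big)^{r/\gamma}\le R^r(r!)^s$$
for some $R=R(s)$. Put $\psi(t)=\psi_1(t/(2R))$ and
$$B(x)=\prod_{j=1}^db_j(x^{(j)}),\qquad b_j(t)=\psi\Big(\tfrac1{2M}+t-z^{(j)}\Big)\,\psi\Big(\tfrac1{2M}-t+z^{(j)}\Big).$$
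By Leibniz's rule $|b_j^{(r)}|\le(r!)^s$ for all $r$, whatever the value of $M$. The function $B$ vanishes outside $Q$, and
$$B(x)\ge b:=\psi\big(\tfrac1{6M}\big)^{2d}=\exp(-cM^{1/(s-1)})\quad\text{if }\|x-z\|_\infty\le\tfrac1{3M}.\tag{3}$$
We call this the *local case*. In the *global case*, which is allowed for all $s\ge1$, we set $B\equiv1$ and $b=1$.

*The perturbation.* Let $\mathcal T_k$ be the space of real trigonometric polynomials in $x^{(1)},\dots,x^{(d^*)}$ with period $1/(2M)$ and degree at most $k$ in each variable. Its dimension is $(2k+1)^{d^*}$. Let $\|\cdot\|_2$ be the root mean square over a period, and set
$$N=\dim\mathcal T_{2k},\qquad\omega=8\pi kM,\qquad\varepsilon=\frac{\exp(-s\omega^{1/s})}{1000NM},\qquad\delta=\frac{\varepsilon b}{500N(2M)^d}.$$
For $\xi\in\mathcal T_{2k}$ define
$$m^\xi=\bar m+\varepsilon B\xi,\qquad\text{where }\bar m(x)=(x^{(1)}+x^{(d)})/2.$$
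Finally, let $\Xi=\{\xi\in\mathcal T_{2k}:\|\xi\|_2\le10\sqrt N\}$ and $\bar q=q_\alpha(\bar m)\in(0,1)$.

**Lemma 4.** *We have $m^\xi\in\mathcal R_0$ for all $\xi\in\Xi$. Let $u\in\mathcal T_{2k}$ satisfy $u\ge0$ and $\|u\|_2=1$, let $t\ge1/10$, and let $\xi,\xi+tu\in\Xi$. Then*
$$\rho(m^{\xi+tu},m^\xi)>2\delta.$$
*If $\bar m(z)=\bar q$, then also $q_\alpha(m^{\xi+tu})-q_\alpha(m^\xi)>2\delta$.*

**Proof.** *Step 1: Membership.* From $y^r/r!\le e^y$ with $y=\omega^{1/s}$ we get
$$\omega^r\le(r!)^s\exp(s\omega^{1/s})\qquad(r\in\mathbb N_0,\ \omega>0).\tag{4}$$
The Cauchy–Schwarz inequality gives $\sup|\xi|\le\sqrt N\|\xi\|_2$. Together with Bernstein's inequality and (4), this yields for $\xi\in\Xi$
$$|\partial^\beta(\varepsilon\xi)|\le(|\beta|!)^s/(100M).\tag{5}$$
So $\varepsilon B\xi$ is a product of $d+1$ admissible models of level 0 with values in $[-1,1]$. The identity
$$vw=\Big(\frac{v+w}2\Big)^2-\Big(\frac{v-w}2\Big)^2$$
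multiplies two such models at the cost of two levels. It uses two summands and the modules $\pm y/2$ and $\pm y^2$. These modules, and the identity module which raises the level, are admissible because $C\ge4$. A binary tree forms the product at level $2\lceil\log_2(d+1)\rceil$, and one more level adds $\bar m$. Surplus levels are inserted before this addition, so all arguments stay in $[-1,1]$. By (5), the first partial derivatives of $\varepsilon B\xi$ are bounded by $1/50$. Hence $m^\xi\in\mathcal R_0$.

*Step 2: Separation in $\rho$.* Write $m=m^\xi$, $\tilde m=m^{\xi+tu}$ and $\tau=\varepsilon b/20$. Then $\tilde m\ge m$ everywhere. By (3), $\tilde m\ge m+\tau$ at all points with $u(x)\ge1/2$ and $\|x-z\|_\infty\le1/(3M)$.

Since $\|u\|_2=1$ and $u^2\le N$, we have $u\ge1/2$ on a fraction at least $1/(2N)$ of each period cell. The cube $\|x-z\|_\infty\le1/(4M)$ spans exactly one period in each variable. Therefore
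$$\rho(\tilde m,m)\ge\min\{\tau,(2M)^{-d}/(2N)\}>2\delta.$$

*Step 3: Separation of the quantiles.* Let $q=q_\alpha(m)$ and $\tilde q=q_\alpha(\tilde m)\ge q$. By (5), both $\|m-\bar m\|_I$ and $|q-\bar q|$ are at most $1/(100M)$.

Consider the points $x'\in\mathbb R^{d-1}$ with $\|x'-z'\|_\infty\le1/(4M)$ and $u(x')\ge1/2$. This makes sense because $d^*<d$, and these points have measure at least $(2M)^{-(d-1)}/(2N)$. Since $\bar m(z)=\bar q$, the intermediate value theorem gives for each of them a $y$ with $m(x',y)=q$ and $|y-z^{(d)}|\le0.3/M$.

As $\tau\le0.01/M$, the segment $y-\tau\le x^{(d)}\le y$ stays within distance $1/(3M)$ of $z^{(d)}$. On this segment $q-3\tau/4\le m\le q$, and hence $\tilde m>q$. By Lemma 3,
$$4(\tilde q-q)\ge\mathbf P\{q<\tilde m(X)\le\tilde q\}=\mathbf P\{m(X)\le q<\tilde m(X)\}\ge\frac{\tau}{2N(2M)^{d-1}}>8\delta.\qquad\square$$

**Lemma 5.** *Let $\xi$ be standard Gaussian in $(\mathcal T_{2k},\|\cdot\|_2)$ and independent of the auxiliary random element. Suppose that a sequential design, applied to $m^\xi$, has with probability at least $3/4$ fewer than $(2k+1)^{d^*}$ points in $\{B\ne0\}$. Then for every estimate there is a fixed $\xi\in\Xi$ with $\mathbf P\{\rho(m_n,m^\xi)>\delta\}\ge1/2$. If $\bar m(z)=\bar q$, the same holds for the error $|\hat q_n-q_\alpha(m^\xi)|$.*

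**Proof.** Condition on the auxiliary random element. The $i$-th evaluation reveals the linear functional $\xi\mapsto B(x_i)\xi(x_i)$, which is determined by the earlier data. Orthogonal components of a standard Gaussian vector are independent. By induction on $i$, the data therefore determine the component of $\xi$ orthogonal to the common kernel $V$ of these functionals, while the component in $V$ remains standard Gaussian.

On the event in the assumption, choose measurably a nonzero $v\in\mathcal T_k$ which vanishes at all design points in $\{B\ne0\}$. Then $u=v^2/\|v^2\|_2$ is a nonnegative unit vector in $V$. Given the data and the component of $\xi$ orthogonal to $u$, the coefficient $t$ of $u$ is standard normal and the estimate is fixed. By Lemma 4, the values of $t$ for which $\xi\in\Xi$ and the error is at most $\delta$ form a set of diameter at most $1/10$. This set has probability less than $0.04$.

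Markov's inequality gives $\mathbf P\{\xi\notin\Xi\}\le0.01$. So with probability at least $0.75-0.04-0.01=0.7$ we have $\xi\in\Xi$ and an error greater than $\delta$. Fubini's theorem completes the proof. □

**Proof of Theorem 2.** *Step 1: A bound for all designs.* Use the global case with $k=\lceil n^{1/d^*}\rceil$, $z=(\bar q,\dots,\bar q)$ and $M=\lceil1/\min\{\bar q,1-\bar q\}\rceil$. Since $n<(2k+1)^{d^*}$, Lemma 5 applies to every sequential design and to both errors, with
$$\delta\ge\exp(-cn^{1/(sd^*)}).\tag{6}$$
For $s=1$ this proves the theorem.

*Step 2: The case $s>1$.* Use the local case with $k=\lceil4n^{1/D}\rceil$ and $M=\lceil k^{s-1}\rceil$. Both $\omega^{1/s}$ and $M^{1/(s-1)}$ are at most $ck$, and $k^D\ge4n$. Therefore
$$\delta\ge\exp(-c_3n^{1/D})\qquad\text{and}\qquad4n/M^d\le k^{d^*}<(2k+1)^{d^*}.$$

For a non-sequential design, one of the $M^d$ open cubes of the regular grid contains on average at most $n/M^d$ design points. Take it as $Q$. Markov's inequality verifies the assumption of Lemma 5, which proves a) for these designs.

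For the i.i.d. design every cube $Q\subset I$ has this property. For large $n$ we can thus take $z=(\bar q,\dots,\bar q)$, which proves b).

For a deterministic design, run it on $\bar m$ and take a grid cube $Q$ containing at most $n/M^d$ of its points. Choose $u$ as in the proof of Lemma 5. Then $\bar m$ and $m^u$ produce the same data, while $\rho(\bar m,m^u)>2\delta$. For one of them the error exceeds $\delta$ with probability at least $1/2$. □

### 5.3 Proof of Theorem 3

**Lemma 6.** **a)** *There is a constant $C'$ with $\mathcal R(s,C)\subseteq\mathcal G(s,C')$.*

**b)** *For all large $r$ there is a polynomial $P_r(\theta,x)$ with at most $cr^{d^*}$ parameters and degree at most $(d^*r+1)^{l+1}$ in $\theta$ such that every $m\in\mathcal R(s,C)$ satisfies*
$$\|m-P_r(\theta,\cdot)\|_I\le c\exp(-c'r^{1/s})\quad\text{for some }\theta.$$

**Proof.** These facts are standard, and we include the argument for completeness.

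a) Let $[u]_r$ be the sum of the absolute values of the Taylor coefficients of order $r$ of $u$ at a given point. Up to a change of constants, the Gevrey bounds of orders $r\ge1$ are equivalent to $[u]_r\le A^r(r!)^{s-1}$. Suppose that this holds for $u_1,\dots,u_{d^*}$, and for $g$ at the image point. Positive integers $r_1,\dots,r_j$ with sum $r$ satisfy $j!\,r_1!\cdots r_j!\le r!$. Hence
$$[g(u_1,\dots,u_{d^*})]_r\le\sum_{j=1}^r\binom{r-1}{j-1}A^{j+r}(r!)^{s-1}\le(A+A^2)^r(r!)^{s-1}.$$
Induction on the level proves a).

b) For a module $g$, the same bound applies to the even periodic function $g(2\cos t_1,\dots,2\cos t_{d^*})$. Integration by parts bounds its Fourier coefficient with index $j\ne0$ by
$$\inf_\nu c^{\nu+1}(\nu!)^s\|j\|_\infty^{-\nu}\le c\exp(-c'\|j\|_\infty^{1/s}).$$
Truncating the series gives a polynomial of degree at most $r$ in each variable which is within $c\exp(-c'r^{1/s})$ of $g$ on $[-2,2]^{d^*}$.

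Replace all modules by such polynomials. The original modules are uniformly Lipschitz continuous on $[-2,2]^{d^*}$. By induction on the level, for large $r$ all perturbed arguments stay in $[-2,2]$, and the total error has the same order. As $\theta$ take the coefficients of the polynomials and the entries of the $a_j$. Each layer turns a degree $\Delta$ in $\theta$ into a degree at most $1+d^*r\Delta$, which gives the degree bound. □

**Lemma 7.** *There is a constant $c_7$ such that the following holds for large $p$. Divide $I$ into $M^d$ congruent cubes, where $M=\lceil c_7p^{s-1}\rceil$, and let $U_0$ be a set of these cubes. There are a sequential design with at most*
$$c\,(p^{sd^*}+|U_0|)(\log p)^2$$
*points and an estimate which, for every $m\in\mathcal R(s,C)$, is within $e^{-p}$ of $m$ on all cubes of $U_0$ with probability at least $1-c(\log p)/p$.*

**Proof.** *Step 1: Preparations.* Set $\Gamma=(128d)^p$ and $\eta=e^{-p}/(257\Gamma^2)$. Let $h$ denote any difference of two members of $\mathcal R(s,C)$. By Lemma 6 a), for sufficiently large $c_7$ the function $h$ is within $\eta$ of a polynomial of degree $p-1$ on each cube $Q$. For $t\ge\eta$, inequality (2) therefore shows that
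$$\lambda\{x\in Q:|h(x)|\le t\}\ge\frac{\lambda(Q)}{32}\quad\Longrightarrow\quad\|h\|_Q\le2t(128d)^{p-1}+t\le\Gamma t.\tag{7}$$

Apply Lemma 6 b) with $r=\lceil cp^s\rceil$. It shows that every $h$ is within $\eta$ on $I$ of a member of one polynomial family, which has $W\le cp^{sd^*}$ parameters and degree $\Lambda\le p^c$ in them. With unit weights, the exceptional probability in Lemma 1 is at most $66e^{-k/16}(1+32\Lambda)^W$. This is at most $1/p$ for $k=\lceil cp^{sd^*}\log p\rceil$ with a suitable $c$. Set $J=\lceil\log(pM^d)\rceil$.

*Step 2: The design.* Start with $U=U_0$, and repeat the following round until $U$ is empty.

1. Evaluate $m$ at $k$ independent uniform points of $\bigcup U$. Choose an $f\in\mathcal R(s,C)$ which interpolates these values.
2. In each $Q\in U$, evaluate $m$ at $J$ new independent uniform points. If $|f-m|\le257\Gamma\eta$ at all of them, accept $f$ as the estimate on $Q$ and remove $Q$ from $U$.
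3. If less than a fraction $1/32$ of the cubes was removed, stop with an arbitrary output.

There are at most $1+32\log M^d\le c\log p$ rounds and at most $32|U_0|$ tests of cubes. This gives the stated number of points.

*Step 3: Correctness.* Condition on the earlier rounds and put $h=f-m$. The polynomial approximating $h$ is bounded by $\eta$ at the $k$ fitting points. By Lemma 1, with probability at least $1-1/p$ we have $|h|\le257\eta$ on a fraction at least $1/16$ of $\bigcup U$.

In that case, for at least $|U|/32$ cubes this set has relative measure at least $1/32$ in the cube. By (7), these cubes satisfy $\|h\|_Q\le257\Gamma\eta$ and are accepted. So the design stops prematurely with probability at most $c(\log p)/p$.

If $\|h\|_Q>e^{-p}=257\Gamma^2\eta$, then by (7) the cube $Q$ passes its test with probability at most $32^{-J}\le1/(pM^d)$. The probability that any such cube is ever accepted is therefore at most $32/p$. □

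**Proof of Theorem 3.** a) By (6) it suffices, for $s>1$, to prove the two bounds with the exponents $(s-1)d$ and $(s-1)(d-1)$ in place of $D_1$ and $D_2$. We use the local case of Section 5.2 with $k=1$, for at least $8n$ disjoint cubes $Q$.

For the surrogate, take the grid cubes with $M=\lceil(8n)^{1/d}\rceil$. For the quantile, take $M=\lceil cn^{1/(d-1)}\rceil$ and the centers
$$z=\Big(\bar q+\frac{j_1}M,\dots,\bar q+\frac{j_{d-1}}M,\ \bar q-\frac{j_1}M\Big),\qquad1\le j_i\le\lceil(8n)^{1/(d-1)}\rceil.$$
These satisfy $\bar m(z)=\bar q$, and the cubes lie in $I$ if $c$ is large.

When the design is applied to $\bar m$, one of the cubes is visited with probability at most $1/8$. Let $m^u$ be the function belonging to this cube, with $u\equiv1$. With probability at least $7/8$, the functions $\bar m$ and $m^u$ produce the same data and the same estimate. By Lemma 4, their probabilities of an error greater than $\delta$ add up to at least $7/8$. Since $\delta\ge\exp(-cM^{1/(s-1)})$, part a) follows.

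b) For the surrogate, apply Lemma 7 with $U_0$ the set of all cubes. This needs at most $cp^{D_1}(\log p)^2$ points, so we can choose $p=\lfloor c'\tilde n^{1/D_1}\rfloor$.

For the quantile, let $q=q_\alpha(m)$ and let $M$ be as in Lemma 7. First spend $p$ i.i.d. points on a pilot estimate $\tilde m$. By Corollary 1 and Lemma 6 a), we have $\|\tilde m-m\|_I\le1/M$ with probability tending to one, uniformly in $m$. We argue on this event, on which also $|q_\alpha(\tilde m)-q|\le1/M$.

Let $U_0$ consist of the cubes which contain a point with $|\tilde m-q_\alpha(\tilde m)|\le4/M$. Since $m$ is Lipschitz continuous, $|m-q|\le c/M$ throughout these cubes. Lemma 3 then gives $|U_0|\le c'M^{d-1}$. The design stops if this bound is violated. Otherwise it applies Lemma 7 to $U_0$, so it needs at most $cp^{D_2}(\log p)^2$ points in total.

Let $m_n$ be the resulting estimate on $\bigcup U_0$, let $m_n=\tilde m$ elsewhere, and set $\hat q_n=q_\alpha(m_n)$. Outside $\bigcup U_0$, the functions $m$ and $m_n$ lie on the same side of $q$, at a distance from $q$ greater than $2/M$, which exceeds $e^{-p}$ for large $p$. On the event of Lemma 7 we thus have
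$$\{m\le q\}\subseteq\{m_n\le q+e^{-p}\}\qquad\text{and}\qquad\{m_n\le q-2e^{-p}\}\subseteq\{m\le q-e^{-p}\}.$$
The first of these four sets has probability at least $\alpha$, and the last has probability less than $\alpha$. Hence $|\hat q_n-q|\le2e^{-p}$. The choice $p=\lfloor c'\tilde n^{1/D_2}\rfloor$ completes the proof. □
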